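# Binary and Real Prototypes for High-Dimensional Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a nearest neighbor classifier can be compressed when its prototypes are real vectors, and when they are binary codes chosen together with a linear hash. We consider two equally likely Gaussian classes whose means and covariances differ by a bounded amount. The covariance difference is assumed to be of constant size and not concentrated in a few directions. For every such pair and every small excess risk $\epsilon$, we determine the logarithm of the least number of real prototypes up to constant factors, allowing a constant factor in $\epsilon$. We also determine, up to $\log^3 r$, the least excess risk of an $r$-bit linear hash with an arbitrary decoder. When the covariances differ comparably in all $d$ directions and $\epsilon\ge 1/d$, the optimal number of real prototypes is $\exp\Theta(\sqrt{d/\epsilon})$. For the same problems, the optimal code length is $\Theta(d/\sqrt\epsilon)$, and two binary prototypes come within a factor $O(\log(1/\epsilon))$ of it. The lower bound on code length rests on a Cramér–Rao type inequality for arbitrary hyperplane arrangements.

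## 1 Introduction

A nearest neighbor classifier stores its whole training set and searches it for every query. One remedy is to replace the database by a few real vectors, either selected from the data [6, 9] or optimized, as in Stochastic Neighbor Compression [13]. Another is to replace vectors by short binary codes [1].

Zhong et al. [19] combined the two in Binary Neighbor Compression (BNC), which learns a linear hash and a set of binary prototypes together. In their experiments this was more accurate than hashing real prototypes afterwards. Their consistency theorem uses a number of prototypes proportional to the sample size. It leaves open how small either kind of classifier can be, and whether binary prototypes can do more than store real ones cheaply.

Several limits of real prototypes are known. Compression rates for particular rules are derived in [11], and exponential lower bounds hold for exact representations of Boolean functions [4, 8]. Approximation of smooth convex bodies by polytopes is well understood in fixed dimension [7]. The result closest to ours is due to De, Nadimpalli and Servedio [2], building on Nazarov [17]: approximating a ball of Gaussian measure about $1/2$ to small constant error takes $2^{\Theta(\sqrt d)}$ halfspaces. In our terms, this concerns a spherical boundary with a single prototype for the inner class.

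For linear hashing, classical lower bounds concern reconstruction of the input and count the cells of a hyperplane arrangement [10, 18]. Counting alone says little about classification, where two well-placed cells would suffice. Functional quantization [16] optimizes thresholds for a given target, but it treats coordinates separately and does not exclude better oblique hyperplanes.

We resolve both size questions, up to the factors stated below, for two Gaussian classes whose difference is of constant size and spread over many directions (Assumption 1). The bounds are non-asymptotic and their constants do not depend on the dimension.

- The logarithm of the optimal number of real prototypes is given, up to constants, by a truncated log-determinant (Theorem 1). In particular, $m$ real prototypes can exploit only $O(\log^2 m)$ directions of covariance difference. The lower bound covers every classifier with convex cells.
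- Thresholding the discriminant coordinates is optimal among all $r$-bit linear hashes and all decoders, up to $\log^3 r$ in risk. For flat spectra it is optimal up to a constant (Theorem 2).
- Two binary prototypes exploit $k$ directions with $O(k\epsilon^{-1/2}\log(1/\epsilon))$ bits (Proposition 1). BNC can therefore be exponentially smaller than any 1-NN rule with real prototypes.

Section 2 fixes the model and Section 3 gives the constructions. Section 4 states the lower bounds, and Section 5 compares the methods. All proofs are in Appendix A.

## 2 Compressed Classifiers for Gaussian Classes

The labels $\pm1$ are equally likely, and the class densities $p_\pm$ are nondegenerate Gaussians on $\mathbb R^d$. The function $\sqrt{p_+p_-}$ is a multiple $\beta$ of a Gaussian density. After an affine change of coordinates this density is the standard normal $\gamma$, and the log-likelihood ratio is diagonal:

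$$
L(x)=\log\frac{p_+(x)}{p_-(x)}=\sum_{i=1}^d a_ix_i^2+\xi^Tx+\xi_0 .
$$

Put $\lambda_i=|a_i|$, ordered so that $\lambda_1\ge\lambda_2\ge\cdots$, and set $\lambda_i=0$ for $i>d$. Unless stated otherwise, expectations are under $\gamma$. Since $p_\pm=\beta e^{\pm L/2}\gamma$, the error of a classifier $h$ exceeds the Bayes error by

$$
\mathcal E(h)=\beta\,\mathbb E\big[\,|\sinh(L/2)|\;\mathbb 1[h\ne\operatorname{sign}L]\,\big]. \tag{1}
$$

A classifier with $m$ *real prototypes* returns the label of the largest of $m$ affine scores. This includes 1-NN under any Euclidean or Mahalanobis metric. Conversely, every such classifier is a Euclidean 1-NN rule once a zero coordinate is appended to the data.

An $r$-bit *linear hash* is $g(x)=\operatorname{sign}(Wx+\theta)$. We allow offsets, which amounts to appending a constant feature. A *decoder* is any function of $g(x)$. *Binary prototypes* are labeled vectors $b_j\in\{-1,1\}^r$, and the prediction is the label of the one closest to $g(x)$ in Hamming distance. Equivalently, it maximizes $b_j^Tg(x)$. *Relaxed prototypes*, used during training in [19], have entries in $[-1,1]$ and the same score.

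**Assumption 1.** *For a fixed $K\ge1$, we have $K^{-1}\le\|\lambda\|\le K$, $\|\xi\|\le K$ and $\lambda_1\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $K$.*

**Remark:** The first two conditions keep the Bayes error away from $0$ and $1/2$, and make the covariances matter. The third excludes problems dominated by a few directions. The $a_i$ may have either sign. An example is $\mathcal N(0,(1\mp d^{-1/2})^{-1}I)$ for large $d$, where the Bayes error is about $0.24$.

Throughout, $c,C>0$ depend only on $K$ and may change from line to line. The constant $c_0$ is chosen after them. Our bounds use the tail norms $T_k=(\sum_{i>k}\lambda_i^2)^{1/2}$ and

$$
k(\delta)=\min\{k:T_k\le\delta\},\qquad
\Psi(\delta)=\sum_{i\le k(\delta)}\log\Big(1+\frac{\lambda_i}{\delta}\Big),\qquad
D(r)=\max_{1\le k\le r}\frac{k\,T_k}{r}.
$$

We call the spectrum *flat* if the nonzero $\lambda_i$ are within a factor $K$ of each other.

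## 3 Algorithm

Each construction takes the class parameters as input and predicts the sign of an approximation to $L$. An approximation error of order $\delta$ costs excess risk of order $\delta^2$ (Lemma 6). We write $\xi^{(1)}$ and $\xi^{(2)}$ for the parts of $\xi$ on odd and even coordinates.

### 3.1 Binary prototypes

With prototypes $b$ and $-b$, the prediction is $\operatorname{sign}(b^Tg(x))$. Crossing one hyperplane always changes this score by the same amount, so we approximate each term of $L$ by a staircase with equal steps.

**Algorithm 1** Two binary prototypes

**Require:** the coefficients of $L$ and a tolerance $\delta\le 1/(2K)$.

1. Set $k=k(\delta)$, $t=\delta/\sqrt k$ and $M=C\sqrt{\log(1/\delta)}$.
2. For $i\le k$ and integers $1\le j\le\lambda_iM^2/t$, add the two bits $\operatorname{sign}(\pm x_i-\sqrt{jt/\lambda_i})$. Their entries in $b$ are $\operatorname{sign}(a_i)$.
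3. For $l=1,2$ and integers $|j|\le KM/t$, add the bit $\operatorname{sign}(\xi^{(l)T}x-jt)$ with entry $+1$.
4. Add constant bits until $\hat L=\frac t2\,b^Tg$ satisfies $|\mathbb E\hat L-\mathbb EL|\le t$.
5. Return $g$ and the prototypes $b$ (label $+1$) and $-b$ (label $-1$).

**Proposition 1.** *Under Assumption 1, Algorithm 1 uses at most $Ck(\delta)\,\delta^{-1}\log(1/\delta)$ bits and has excess risk at most $C\delta^2$.*

### 3.2 Relaxed prototypes

Real entries permit unequal steps, so thresholds can be spaced more widely where there is little data.

**Proposition 2.** *Under Assumption 1, for every $r\ge1$ there is a hash with at most $Cr$ bits on which two relaxed prototypes have excess risk at most $CD(r)^2\log^3(2r)$. For a flat spectrum the logarithm can be omitted.*

### 3.3 Real prototypes

We approximate the convex and the concave part of $L$ using maxima of random affine functions. These are drawn as in the Poisson functional representation of Li and El Gamal [15], which makes the error of each maximum a Gumbel variable independent of the query.

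**Proposition 3.** *Under Assumption 1, for $\delta\le1/(2K)$ there is a classifier with at most $\exp(C\Psi(\delta))$ real prototypes and excess risk at most $C\delta^2$.*

## 4 Optimality Analysis

Let $m(\epsilon)$ be the least number of real prototypes that achieve $\mathcal E\le\epsilon$.

**Theorem 1.** *Under Assumption 1, for $0<\epsilon\le c$,*

$$
c\,\Psi(C\sqrt\epsilon)\le\log m(\epsilon)\le C\,\Psi(c\sqrt\epsilon).
$$

*More generally, suppose $\mathcal E(h)\le\epsilon$ and $h$ is constant on each cell of a partition of $\mathbb R^d$ into $m$ convex sets. Then $\log m\ge c\,\Psi(C\sqrt\epsilon)$ and $k(C\sqrt\epsilon)\le16\log^2m$.*

**Remark:** The lower bound applies to oblique decision trees with $m$ leaves. It applies to a vote among $j$ nearest prototypes with $m^j$ in place of $m$. If real prototypes are hashed afterwards by Gaussian hyperplanes, normalized Hamming distances converge to angles [1], so the long-code limit also has convex cells. We make no claim about post-hoc hashing at finite code length.

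**Proof Sketch.** Take the correctly classified points just on the positive side of the boundary, and move each slightly towards a conditional barycenter of those in its cell. By convexity, the predicted label does not change. If there are few cells, the move changes probabilities by only a constant factor, yet it lowers $L$ enough to cross the boundary. This produces many errors. Coordinates are contracted at different rates by a triangular map, in the manner of Knothe [12]. A related dilation argument for a single polytope appears in [2]. The outcome is the following lemma.

**Lemma 1 (Contraction).** *Under Assumption 1, let $\mu_1\ge\dots\ge\mu_n$ be the absolute values of those $a_i$ with odd index that have a given sign. Let $\delta\le1$ and $\psi_i=\frac12\log(1+2\mu_i/\delta)$. Suppose $h$ has $m$ convex cells and $\mathcal E(h)\le c_1\delta^2$, where $c_1=c_1(K)$ is small. Put $R=\log(m/\delta)+C$ with $C\ge20$ large. Then*

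$$
\sum_i s_i\psi_i\le10\quad\text{whenever}\quad 1/R\ge s_1\ge\dots\ge s_n\ge0\ \text{ and }\ \|s\|\le1 .
$$

We now turn to code length.

**Theorem 2.** *Under Assumption 1, for every $r\ge1$, every decoder $h$ of every $r$-bit linear hash satisfies*

$$
\mathcal E(h)\ge c\,D(r)^2 .
$$

**Remark:** The hash may depend on the true class distributions, and the decoder may be a complete lookup table. Since $rD(r)$ is nondecreasing, dividing $r$ by a constant increases $D(r)$ by at most a constant factor. Proposition 2 therefore matches the bound up to $\log^3 r$, and up to a constant for flat spectra.

**Proof Sketch.** Discard constant bits, normalize the rows $w_i$ of $W$, and let $y_i=w_i^Tx+\theta_i$. For $0<\rho\le1$ define

$$
G(x)=\Big(I+\rho^2\sum_{i=1}^r\frac{w_iw_i^T}{y_i^2}\Big)^{-1}. \tag{2}
$$

A vector field $G\nabla\phi$ is tangent to every hyperplane, so no decoder detects motion along it. Lemma 2 bounds the distortion of probability caused by this motion, with no factor of $d$ or $r$. Lemma 3 shows that the motion still changes $L$ at a constant rate. Together they give Lemma 4, and conditioning on a subspace gives the theorem.

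**Lemma 2 (Cramér–Rao bound for hashing).** *Let $\phi$ be smooth and $f$ locally Lipschitz, both with polynomially bounded derivatives. For every real function $h$ of the code,*

$$
\mathbb E[\nabla f^TG\nabla\phi]\le\|f-h\|_{2}\,\Big(9\rho^{-2}\,\mathbb E\|\nabla\phi\|^2+2\,\mathbb E\|\nabla^2\phi\|_F^2\Big)^{1/2}.
$$

The proof follows the pattern of the van Trees inequality [5]. The Frobenius norm estimate in it is the one behind strong self-concordance of the logarithmic barrier [14].

Call a quadratic $Q(x)=x^TAx+v^Tx+v_0$ *$N$-regular* if $\|A\|_F=1$, $\|A\|_{op}^2\le1/N$, $\|v\|\le1$ and $|\mathbb EQ|\le1$. In the next two lemmata, $Q$ is $N$-regular in any dimension, $N$ exceeds an absolute constant, and $c$ is absolute.

**Lemma 3.** *If $\rho\le\min\{1,N/(100r)\}$ and $0<\tau\le1$, then $\mathbb E\big[\mathbb 1[|Q|\le\tau]\,\nabla Q^TG\nabla Q\big]\ge c\tau$.*

**Lemma 4.** *Every decoder $h$ of an $r$-bit linear hash satisfies $\mathbb E\big[|Q|\,\mathbb 1[h\ne\operatorname{sign}Q]\big]\ge c\min\{1,N/r\}^2$.*

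## 5 Comparison of the Methods

Suppose the spectrum is flat with $n$ nonzero values. Then each is of order $n^{-1/2}$, and $D(r)\asymp\min\{1,n/r\}$. For small $\delta$ we have $k(\delta)\asymp n$ and $\Psi(\delta)\asymp n\log(1+1/(\delta\sqrt n))$. Table 1 follows by substitution.

**Table 1:** Size needed for excess risk $\epsilon\le c$, under Assumption 1 with a flat spectrum of rank $n$.

| Classifier | Optimal size |
|---|---|
| Real prototypes, or any convex cells | $\exp\Theta\big(n\log(1+1/\sqrt{n\epsilon})\big)$ prototypes or cells |
| Linear hash, any decoder | $\Theta(n/\sqrt\epsilon)$ bits |
| Linear hash, two relaxed prototypes | $\Theta(n/\sqrt\epsilon)$ bits |
| Linear hash, two binary prototypes | between $\Omega(n/\sqrt\epsilon)$ and $O(n\log(1/\epsilon)/\sqrt\epsilon)$ bits |

For $\epsilon\ge1/n$ the first row is $\exp\Theta(\sqrt{n/\epsilon})$. On these problems, adding binary prototypes beyond the first two can shorten the code by at most a logarithmic factor.

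## 6 Conclusion and Future Work

Under Assumption 1, we have determined the exponent of the number of real prototypes up to constants, and the best risk of linear hashing up to logarithms. For flat spectra the gap between the two is exponential in the square root of the rank. This gives a theoretical reason to choose the hash and the prototypes together.

Our results concern what the classifiers can represent. We have not analyzed estimation from samples or the gradient method of [19]. We also do not know whether the logarithms in Propositions 1 and 2 are necessary.

# Appendix

## A Proofs

We begin with two auxiliary lemmata and some consequences of Assumption 1.

**Lemma 5 (Densities).** *Let $Z=\sum_i(\alpha_i(z_i^2-1)+\kappa_iz_i)$ with $z$ standard normal, and let $\sigma=\|\alpha\|>0$.*

*(a) If $\max_i|\alpha_i|\le\sigma/2$, the density of $Z$ is at most $1/\sigma$.*

*(b) For each $M$ there is $c_M>0$ with the following property. If $\|\kappa\|\le M\sigma$ and $\max_i|\alpha_i|\le c_M\sigma$, the density is at least $c_M/\sigma$ on $[-M\sigma,M\sigma]$.*

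*Proof.* Take $\sigma=1$. The characteristic function is

$$
\prod_i e^{-\mathrm it\alpha_i}(1-2\mathrm it\alpha_i)^{-1/2}\exp\Big(-\frac{t^2\kappa_i^2}{2(1-2\mathrm it\alpha_i)}\Big).
$$

By concavity, $\log(1+4t^2\alpha_i^2)\ge4\alpha_i^2\log(1+t^2)$, so its modulus is at most $(1+t^2)^{-1}$. Fourier inversion gives (a).

If (b) failed, there would be a sequence with $\max|\alpha_i|\to0$ and $\|\kappa\|\to\kappa_*\le M$ whose densities have infimum tending to zero on $[-M,M]$. The characteristic functions tend to $e^{-t^2(2+\kappa_*^2)/2}$. By dominated convergence, the densities converge uniformly to a normal density, a contradiction. □

Write $L=\mathbb EL+L_1+L_2$, where $L_1$ and $L_2$ are the centered contributions of the odd and even coordinates. Each group carries at least $(\|\lambda\|^2-\lambda_1^2)/2$ of $\|\lambda\|^2$. By Lemma 5, each $L_l$ has density at most $C$, and at least $c$ on the bounded intervals used below.

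Direct integration gives $1\le\mathbb Ee^{t(L-\mathbb EL)}\le C$ for $|t|\le1$. Since $\mathbb Ee^{L/2}=\mathbb Ee^{-L/2}=1/\beta$, we obtain $|\mathbb EL|\le C$, $c\le\beta\le1$ and $\mathbb Ee^{|L|}\le C$. In particular, (1) gives

$$
\mathcal E(h)\ge c\,\mathbb E\big[|L|\,\mathbb 1[h\ne\operatorname{sign}L]\big]. \tag{3}
$$

For $\delta\le1/(2K)$ we have $\sum_{i\le k(\delta)}\lambda_i\ge(\|\lambda\|^2-\delta^2)/c_0\ge1/(2K^2c_0)$. Using $\log(1+\lambda_i/\delta)\ge\lambda_i\log(1+1/\delta)$,

$$
\Psi(\delta)\ge\frac{\log(1+1/\delta)}{2K^2c_0}. \tag{4}
$$

For independent centered variables, expanding the fourth power gives

$$
\Big\|\sum_iX_i\Big\|_4^2\le\sqrt3\sum_i\|X_i\|_4^2. \tag{5}
$$

**Lemma 6 (Plug-in rules).** *Let a possibly random classifier $h$ equal $\operatorname{sign}(L+e_1+e_2)$, with arbitrary tie-breaking, outside an event of probability at most $\delta^4$. Suppose $(e_1,x_{\rm odd})$ is independent of $x_{\rm even}$, $(e_2,x_{\rm even})$ is independent of $x_{\rm odd}$, and $\|e_l\|_4\le\delta$ for $l=1,2$. Then the expected excess risk is at most $C\delta^2$.*

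*Proof.* Outside the exceptional event, an error implies $|L|\le2|e_l|$ for some $l$. Conditioning on $(e_1,x_{\rm odd})$ and using the bounded density of $L_2$ gives

$$
\mathbb E\big[|L|\,\mathbb 1[|L|\le2|e_1|]\big]\le C\,\mathbb Ee_1^2\le C\delta^2,
$$

and likewise for $e_2$. This bounds the contribution to (1) of non-exceptional errors with $|L|\le1$. The remaining errors have probability at most $C\delta^4$ by Markov's inequality. By Cauchy–Schwarz and $\mathbb Ee^{|L|}\le C$, they contribute at most $C\delta^2$. □

### A.1 Proof of Proposition 1

Since $\sum_{i\le k}\lambda_i\le K\sqrt k$, Steps 2 and 3 use at most $CM^2k/\delta$ bits. Step 4 uses at most as many again, plus $2|\mathbb EL|/t+1$.

Up to an additive constant, the bits of coordinate $i$ contribute $\operatorname{sign}(a_i)\,t\lfloor\lambda_i\min(x_i^2,M^2)/t\rfloor$ to $\hat L$. This differs from $a_ix_i^2$ by at most $t+\lambda_i(x_i^2-M^2)_+$. By the choice of $M$, that error has $L_4$ norm at most $t+\lambda_i\delta$. Similarly, Step 3 approximates each $\xi^{(l)T}x$ within $C\delta$ in $L_4$. An omitted coordinate $i>k$ contributes the centered error $-a_i(x_i^2-1)$.

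Center all these errors and collect them by parity. Include in $e_1$ the remaining constant, which is at most $t$ by Step 4. Then $\hat L=L+e_1+e_2$, and (5) with the triangle inequality gives

$$
\|e_l\|_4^2\le C(kt^2+\delta^2+T_k^2)\le C\delta^2 .
$$

Lemma 6 finishes the proof. □

### A.2 Proof of Proposition 2

For an integer $n\ge1$, cut each interval $[j,j+1]$ with $|j|\le\log_2n$ into $\lceil n2^{-|j|}\rceil$ equal pieces. Approximate $z$ or $z^2$ by its left endpoint value on each piece, and by zero elsewhere. This staircase has $O(n)$ jumps and pointwise error at most $C(1+z^2)2^{|z|}/n$. Its $L_4(\gamma)$ error is therefore at most $C/n$.

Apply it to $x_i^2$ with parameter $n_i$ for $i\le\min\{r,d\}$, and to the two normalized linear forms with parameter $r$. Add a constant to match the mean of $L$. The result is a weighted sum of bits, one per jump and one constant bit. After rescaling, it is the score of a relaxed prototype $\tilde b$, and we use $\pm\tilde b$. By (5) and Lemma 6,

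$$
\mathcal E\le C\Big(\sum_{i\le r}\frac{\lambda_i^2}{n_i^2}+T_r^2+r^{-2}\Big).
$$

Write $D=D(r)$. We have $T_r\le D$ and $rD\ge T_1\ge\max\{c,\lambda_1\}$. For $2\le i\le r$,

$$
\tfrac i2\lambda_i^2\le T_{\lfloor i/2\rfloor}^2\le(3rD/i)^2 .
$$

Take $n_i=\lceil r/(i\log(2r))\rceil$. Then $\sum n_i\le Cr$ and $\mathcal E\le CD^2\log^3(2r)$.

Now let the spectrum be flat of rank $n$. If $r\le n$, then $D\ge c$ and the claim is trivial. Otherwise use $n_i=\lceil r/n\rceil$ on the $n$ active coordinates only, which gives $\mathcal E\le C(n/r)^2\le CD^2$. □

### A.3 Proof of Proposition 3

Let $k=k(\delta)$, and let $q_\pm=\sum\lambda_ix_i^2$ over those $i\le k$ with $\pm a_i>0$. For an affine function $\ell$,

$$
L=q_+-q_-+\ell+\sum_{i>k}a_i(x_i^2-1).
$$

Fix $q\in\{q_+,q_-\}$. On its coordinates, let $Y_i=\sqrt{2\lambda_i/\delta}\,x_i+Z_i$ with independent standard normal $Z_i$. The likelihood ratio has the form

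$$
H(y,x)=\frac{p(y\mid x)}{p(y)}=\exp\big(\ell_y(x)-q(x)/\delta\big),
$$

with $\ell_y$ affine in $x$. Gaussian integration under the joint law gives

$$
\mathbb EH(Y,x)=\prod_i(1+2\lambda_i/\delta)\le U:=e^{2\Psi(\delta)} .
$$

Draw $Y^1,Y^2,\dots$ independently from $p(y)$, and let $t_1<t_2<\cdots$ be a unit-rate Poisson process, all independent of $x$. Given $x$, the points $(Y^j,\,t_j/H(Y^j,x))$ form a Poisson process with intensity $p(y\mid x)\,dy\,ds$. So the smallest second coordinate $S$ is standard exponential. If $J$ is its index, then $Y^J\sim p(\cdot\mid x)$ independently of $S$. Hence

$$
\delta\max_j\big(\ell_{Y^j}(x)-\log t_j\big)=q(x)-\delta\log S,
$$

where $S$ is independent of $x$.

Also $\mathbb Et_J=\mathbb E[S\,H(Y^J,x)]\le U$. For $m_0=\lceil U\delta^{-8}\rceil$, Markov's inequality, applied to $t_J$ and to the number of arrivals, gives

$$
\mathbb P[J>m_0]\le\mathbb P[t_J>U\delta^{-4}]+\mathbb P[t_{m_0}\le U\delta^{-4}]\le2\delta^4 .
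$$

Keep the first $m_0$ affine functions. Do this independently for $q_+$ and $q_-$, and add $\ell$ to the functions of $q_+$. Outside an event of probability $4\delta^4$, the resulting rule is $\operatorname{sign}(L+e_1+e_2)$. Here $e_1$ consists of $\delta\log(S_-/S_+)$ and the omitted odd terms, and $e_2$ consists of the omitted even terms.

By (5) and Lemma 6, the expected excess risk is at most $C\delta^2$, so some realization achieves this. Finally, $\log(2m_0)\le C\Psi(\delta)$ by (4). □

### A.4 Proof of Lemma 1

Exchanging the labels if necessary, assume the chosen coefficients are positive. Renumber their coordinates as $1,\dots,n$. Cell boundaries are null sets and can be ignored.

**The layer.** Let $S=\{\delta\le L\le2\delta,\ h=1\}$. The layer $\{\delta\le L\le2\delta\}$ has measure at least $c\delta$. By (3), its misclassified part has measure at most $Cc_1\delta$. So $\gamma(S)\ge c\delta$ for small $c_1$, and $R\ge\log(m/\gamma(S))$.

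Let $\nu$ be $\gamma$ conditioned on $S$. Since $L_2$ has bounded density, the $\nu$-law of $(x_1,\dots,x_n)$ has density at most $C$ with respect to the standard normal.

**Barycenters.** For $j\le n$, let $\mathcal F_j$ be generated by the cell of $x$ and all coordinates other than $x_1,\dots,x_j$. Under $\nu$ and given $\mathcal F_j$, the first $j$ coordinates are standard normal conditioned on a section of $S$ within that cell. Denote the Gaussian measure of this section by $e^{-R_j}$. Summing over cells gives $\mathbb E_\nu e^{R_j}\le m/\gamma(S)$, so $\mathbb E_\nu R_j\le R$.

For any function $F$ of the first $j$ coordinates, which may depend on $\mathcal F_j$, Jensen's inequality gives

$$
\mathbb E_\nu[F\mid\mathcal F_j]\le R_j+\log\mathbb E_\gamma e^F. \tag{6}
$$

Let $z^j$ be the conditional mean of these $j$ coordinates, padded with zeros. Let $x^j$ be $x$ with its first $j$ coordinates replaced by those of $z^j$. By convexity, $x^j$ lies in the cell of $x$.

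Take $F=z^{jT}x$ in (6), and then $F=|v^Tx|$. For any $\mathcal F_j$-measurable $v$ supported on the first $j$ coordinates with $\|v\|\le\|z^j\|$, this gives

$$
\|z^j\|^2\le2R_j,\qquad \mathbb E_\nu\big[|v^Tx|\mid\mathcal F_j\big]\le2R_j+1 . \tag{7}
$$

Next let $V_j=\sum_{i\le j}\mu_i(x_i-z^j_i)^2$. Since $\mathbb E_\gamma e^{-V_j/\delta}\le\prod_{i\le j}(1+2\mu_i/\delta)^{-1/2}$, inequality (6) gives $\mathbb E_\nu[V_j\mid\mathcal F_j]\ge\delta(\sum_{i\le j}\psi_i-R_j)$. Therefore

$$
L(x^j)=\mathbb E_\nu[L-V_j\mid\mathcal F_j]\le\delta\Big(2+R_j-\sum_{i\le j}\psi_i\Big). \tag{8}
$$

**The map.** Suppose that $\sum s_i\psi_i>10$. Put $\omega_j=s_j-s_{j+1}$, with $s_{n+1}=0$, and define

$$
\Phi(x)=(1-s_1)x+\sum_j\omega_jx^j=(I-B)x+u,
$$

where $B=\operatorname{diag}(s_1,\dots,s_n,0,\dots,0)$ and $u=\sum_j\omega_jz^j$. This is a convex combination, so $\Phi(x)$ lies in the cell of $x$. As $L$ is convex in the first $n$ coordinates, (8) gives

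$$
L(\Phi(x))\le\delta\Big(2+\sum_j\omega_jR_j-\sum_is_i\psi_i\Big).
$$

We have $\mathbb E_\nu\sum\omega_jR_j\le s_1R\le1$. By Markov's inequality, $L(\Phi(x))\le-\delta$ with $\nu$-probability at least $3/4$.

**Change of measure.** On a fixed cell, $u_i$ does not depend on $x_1,\dots,x_i$. There $\Phi$ is a composition of maps that each rescale one coordinate and shift it by a function of the others. It is thus injective and multiplies Lebesgue measure by $\prod(1-s_i)$. Different cells have disjoint images. Hence $\gamma(\Phi(S'))=\int_{S'}e^\Lambda d\gamma$ for measurable $S'\subseteq S$, where

$$
\begin{aligned}
\Lambda&=\sum_i\log(1-s_i)+\tfrac12\big(\|x\|^2-\|\Phi(x)\|^2\big)\\
&=\sum_i\big[\log(1-s_i)+s_i-\tfrac12s_i^2\big]+\sum_i\big(s_i-\tfrac12s_i^2\big)(x_i^2-1)-u^T(I-B)x-\tfrac12\|u\|^2 .
\end{aligned}
$$

We bound the four terms in $L_1(\nu)$.

- The first is $O(\|s\|^2)$.
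- The second is $O(\|s\|)$, by the bounded marginal density of $\nu$.
- The third is at most $s_1(2R+1)\le3$, by (7).
- For the fourth, $\mathbb E_\nu\|u\|^2\le s_1\sum_j\omega_j\mathbb E_\nu\|z^j\|^2\le2s_1^2R\le1$.

So $\mathbb E_\nu|\Lambda|\le C$. Consequently there is a set $S'$ with $\nu(S')\ge1/2$ on which $\Lambda\ge-4C$ and $L\circ\Phi\le-\delta$. Its image has measure at least $c\delta$ and is classified as $+1$. By (3), $\mathcal E(h)\ge c\delta^2$ with $c$ independent of $c_1$. This is a contradiction for small $c_1$. □

### A.5 Proof of Theorem 1

The upper bound is Proposition 3. For the lower bound, apply Lemma 1 with $\delta=\sqrt{\epsilon/c_1}$, and let $n_0=\lfloor R^2\rfloor$.

Taking $s_i=1/R$ for $i\le\min\{n,n_0\}$ and zero otherwise gives $\sum_{i\le n_0}\psi_i\le10R$. Hence $\psi_i\le20/R\le1$ for $i>n_0$.

Let $V=(\sum_{i>n_0}\psi_i^2)^{1/2}$. If $V>40$, take $s_i=1/(2R)$ for $i\le n_0$ and $s_i=\psi_i/(2V)$ for $i>n_0$. This sequence is admissible and gives $\sum s_i\psi_i\ge V/2>10$, a contradiction. So $V\le40$. Since $\mu_i\le4\delta\psi_i$ when $\psi_i\le1$, the $\mu_i$ with $i>n_0$ have Euclidean norm at most $160\delta$.

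Apply this to both signs, and bound each even-indexed $\lambda_i$ by its predecessor. Using also $\sum_{i\le2n_0}\psi_i\le20R$ and $\log(1+\mu_i/\delta)\le2\psi_i$, we obtain

$$
T_{4n_0}\le320\delta,\qquad\sum_{i\le4n_0}\log(1+\lambda_i/\delta)\le160R .
$$

Thus $k(320\delta)\le4R^2$ and

$$
\Psi(320\delta)\le160\log m+160\big(\log(1/\delta)+C\big).
$$

Take $\epsilon$ small enough that $320\delta\le1/(2K)$. By (4), the last term is at most $\frac12\Psi(320\delta)$ when $c_0$ is small. It follows that $\Psi(320\delta)\le320\log m$ and $R\le2\log m$, which gives both claims. □

### A.6 Proof of Lemma 2

For $\eta>0$ put

$$
\tilde w_i=\frac{\rho\,w_i}{\sqrt{y_i^2+\eta^2}},\qquad G_\eta=\Big(I+\sum_i\tilde w_i\tilde w_i^T\Big)^{-1},\qquad u=G_\eta\nabla\phi .
$$

The field $u$ is smooth, and

$$
\|u\|^2+\sum_i(\tilde w_i^Tu)^2=\nabla\phi^TG_\eta\nabla\phi\le\|\nabla\phi\|^2 . \tag{9}
$$

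Let $Z=x^Tu-\operatorname{div}u$. Gaussian integration by parts gives

$$
\mathbb E[fZ]=\mathbb E[\nabla f^Tu],\qquad\mathbb EZ^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}\big((\nabla u)^2\big).
$$

Differentiating $G_\eta^{-1}u=\nabla\phi$ gives

$$
\nabla u=G_\eta\Big(\nabla^2\phi+2\sum_i\kappa_i\tilde w_i\tilde w_i^T\Big),\qquad \kappa_i=\frac{y_i\,w_i^Tu}{y_i^2+\eta^2}.
$$

By (9), $\sum\kappa_i^2\le\rho^{-2}\|\nabla\phi\|^2$. The vectors $v_i=G_\eta^{1/2}\tilde w_i$ satisfy $\sum v_iv_i^T\preceq I$, so

$$
\Big\|\sum_i\kappa_iv_iv_i^T\Big\|_F^2=\sum_{i,j}\kappa_i\kappa_j(v_i^Tv_j)^2\le\sum_i\kappa_i^2\sum_j(v_i^Tv_j)^2\le\sum_i\kappa_i^2 .
$$

Therefore

$$
\operatorname{tr}\big((\nabla u)^2\big)=\Big\|G_\eta^{1/2}\nabla^2\phi\,G_\eta^{1/2}+2\sum_i\kappa_iv_iv_i^T\Big\|_F^2\le2\|\nabla^2\phi\|_F^2+8\rho^{-2}\|\nabla\phi\|^2 .
$$

So $\mathbb EZ^2\le9\rho^{-2}\mathbb E\|\nabla\phi\|^2+2\mathbb E\|\nabla^2\phi\|_F^2$, uniformly in $\eta$.

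The function $h$ is constant on each of the finitely many cells of the arrangement. By the divergence theorem, $\mathbb E[hZ]$ is a fixed linear combination of the fluxes of $\gamma u$ through their facets. On $\{y_i=0\}$, (9) gives $|w_i^Tu|\le\eta\|\nabla\phi\|/\rho$. Hence $\mathbb E[hZ]\to0$ as $\eta\to0$. Finally,

$$
\mathbb E[\nabla f^TG_\eta\nabla\phi]\le\|f-h\|_2\|Z\|_2+\mathbb E[hZ],
$$

and dominated convergence completes the proof. □

### A.7 Proof of Lemma 3

We compare $G$ with a random projection. This is a sequential variant of the expected-projection formula for determinantal sampling (see [3]).

**Selection.** Fix $x$ with all $y_i\ne0$ and let $\Pi_0=I$. For $i=1,\dots,r$, put $\ell_i=\|\Pi_{i-1}w_i\|$ and select $i$ with probability $\ell_i^2/(\ell_i^2+y_i^2/\rho^2)$. Let $\Pi_i$ project onto the orthogonal complement of the normals selected so far. For every vector $\zeta$,

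$$
\mathbb E[\zeta^T\Pi_i\zeta\mid\Pi_{i-1},x]=\zeta^T\Pi_{i-1}\zeta-\frac{(w_i^T\Pi_{i-1}\zeta)^2}{\ell_i^2+y_i^2/\rho^2}
=\min_{t\in\mathbb R}\Big\{(\zeta-tw_i)^T\Pi_{i-1}(\zeta-tw_i)+\frac{t^2y_i^2}{\rho^2}\Big\}.
$$

Let $G_i$ be the matrix (2) formed from the first $i$ hyperplanes. By the Sherman–Morrison formula, $\zeta^TG_i\zeta$ is the same minimum with $G_{i-1}$ in place of $\Pi_{i-1}$. The mean of a minimum is at most the minimum of the means, so induction gives

$$
\mathbb E[\Pi_r\mid x]\preceq G(x). \tag{10}
$$

**Probability of a selection.** Let $J$ index linearly independent normals, and let $\ell_i$ for $i\in J$ be their Gram–Schmidt lengths in index order. Given $x$, the probability that the first $|J|$ selected indices are $J$ is at most

$$
F_J=\prod_{i\in J}\frac{\ell_i^2}{\ell_i^2+y_i^2/\rho^2}.
$$

Given the earlier $y_j$ with $j\in J$, the variable $y_i$ is normal with standard deviation $\ell_i$. So each factor has conditional mean at most $\pi\rho\ell_i/(\sqrt{2\pi}\,\ell_i)\le2\rho$. Hence $\mathbb EF_J\le(2\rho)^{|J|}$.

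**The remaining directions.** Let $|J|\le j_0=\lfloor N/4\rfloor$, and let $\Pi$ project onto the complement of the normals in $J$. Given $(y_i)_{i\in J}$, the point $x$ is standard normal on an affine subspace. The quadratic part of $Q$ there has squared Frobenius norm at least $1-2j_0/N\ge1/2$, and its eigenvalues satisfy $\alpha_i^2\le1/N$. Split its eigendirections into two groups, each with $\sum\alpha_i^2\ge1/5$.

The first group gives $\|\Pi\nabla Q\|^2\ge X:=\sum(2\alpha_iz_i+\kappa_i)^2$, with $z_i$ standard normal and $\kappa_i$ fixed by the conditioning. Since $\log(1+8t)\ge2t$ on $[0,1]$,

$$
\mathbb Ee^{-NX}\le\prod(1+8N\alpha_i^2)^{-1/2}\le e^{-N/5}.
$$

So $\mathbb P[X\le1/10]\le e^{-N/10}$. By Lemma 5(a) applied to the second group, $\mathbb P[|Q|\le\tau]\le C\tau$ even when the first group is given.

**Summation.** Recall that $F_J$ depends only on $(y_i)_{i\in J}$ and that $\rho r\le N/100$. Summing over $J$ gives

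$$
\mathbb P\big[|Q|\le\tau,\ \text{at least $j_0$ selected}\big]\le C\tau\binom r{j_0}(2\rho)^{j_0}\le C\tau\,2^{-j_0},
$$

$$
\mathbb P\big[|Q|\le\tau,\ \text{fewer than $j_0$ selected},\ \|\Pi_r\nabla Q\|^2\le\tfrac1{10}\big]\le C\tau\,(1+2\rho)^re^{-N/10}\le C\tau\,e^{-2N/25}.
$$

By Lemma 5(b), $\mathbb P[|Q|\le\tau]\ge c\tau$. For large $N$, therefore, both $|Q|\le\tau$ and $\|\Pi_r\nabla Q\|^2>1/10$ hold with probability at least $c\tau/2$. Now apply (10). □

### A.8 Proof of Lemma 4

Let $\rho=\min\{1,N/(100r)\}$ and $0<\tau\le\rho$. Apply Lemma 2 with $f$ equal to $Q/\tau$ clipped to $[-1,1]$, and with $\phi=\rho\tanh(Q/\rho)$. By Lemma 3, its left side is at least an absolute constant.

Split the eigendirections of $A$ into two groups, each carrying at least $1/3$ of $\|A\|_F^2$. Correspondingly $\|\nabla Q\|^2=X_1+X_2$, with $\mathbb EX_l^2\le C$. Given either group, $Q$ has bounded density by Lemma 5(a). Hence

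$$
\mathbb E\big[\operatorname{sech}^4(Q/\rho)\,(1+\|\nabla Q\|^4)\big]\le C\rho .
$$

Since $\tanh'=\operatorname{sech}^2$ and $|\tanh''|\le2\operatorname{sech}^2$, it follows that $\mathbb E\|\nabla\phi\|^2\le C\rho$ and $\mathbb E\|\nabla^2\phi\|_F^2\le C/\rho$.

Write $\mathcal L=\mathbb E[|Q|\,\mathbb 1[h\ne\operatorname{sign}Q]]$. Then $\|f-h\|_2^2\le4\mathbb P[|Q|\le\tau]+4\mathcal L/\tau$, and $\mathbb P[|Q|\le\tau]\le2\tau$. Lemma 2 now gives

$$
\tau+\mathcal L/\tau\ge c_2\rho
$$

for an absolute $c_2\in(0,1]$. Taking $\tau=c_2\rho/2$ yields $\mathcal L\ge c_2^2\rho^2/4$. □

### A.9 Proof of Theorem 2

Let $k$ maximize $kT_k$ over $1\le k\le r$. Then $kT_k\ge T_1\ge1/(2K)$. Put $N=T_k^2/\lambda_{k+1}^2$.

If $k\ge2$, maximality gives $T_{\lceil k/2\rceil}\le2T_k$, and hence $\lfloor k/2\rfloor\lambda_{k+1}^2\le4T_k^2$. So $N\ge k/12$, which also holds for $k=1$. Moreover, $N\ge(2Kkc_0)^{-2}$. Together these give $N^3\ge(24Kc_0)^{-2}$, so $N$ is as large as needed when $c_0$ is small.

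Let $E$ be the span of the odd coordinates with index above $k$. Choose a unit vector $e\in E$ such that the projection of $\xi$ on $E$ is a multiple of $e$, and let $F=E\cap e^\perp$. Let $\sigma$ be the Frobenius norm of the quadratic part of $L$ restricted to $F$. Then

$$
\sigma^2\ge\tfrac12(T_k^2-\lambda_{k+1}^2)-2\lambda_{k+1}^2\ge T_k^2/3 .
$$

Condition on the projection of $x$ on $F^\perp$. Call the resulting fiber *good* if $|e^Tx|\le1$ and the conditional mean of $L$ lies in $[-\sigma,\sigma]$.

That mean equals $L_2+X$, where $X$ depends only on odd coordinates and $\mathbb EX^2\le C$. With probability at least $1/2$, we have both $|e^Tx|\le1$ and $|X|\le C$. Since the density of $L_2$ is bounded below on the relevant interval, good fibers have probability at least $c\sigma$.

On a good fiber, the linear part of $L$ comes only from the cross term with $e$. Its norm is at most $2\lambda_{k+1}\le\sigma$. So $L/\sigma$ is $(N/3)$-regular there, while $h$ is still a decoder of a linear hash with at most $r$ bits. Lemma 4 gives

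$$
\mathbb E\big[|L|\,\mathbb 1[h\ne\operatorname{sign}L]\ \big|\ \text{fiber}\big]\ge c\,\sigma\min\{1,N/(3r)\}^2\ge c\,\sigma(k/r)^2 .
$$

Averaging over good fibers and using (3), we conclude that $\mathcal E(h)\ge c\,\sigma^2(k/r)^2\ge c\,D(r)^2$. □
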